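# Learning Among Exponentially Many Attention Paths: Exact Bayesian Learning Curves for Low-Rank Targets at Fixed Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $L$ attention layers and $H$ heads per layer contains $H^L$ attention paths. How many examples does it need to find the combination of paths that solves a task? We study this question rigorously in the Bayesian model of Tiberi, Mignacco, Irie and Sompolinsky, where attention is a fixed function of the input and the value weights are learned. We assume that the paths supply isotropic, asymptotically Gaussian features, as they do in a pointer-chasing task. The target is a finite sum of *circuits*, observed with Gaussian noise. A circuit is a combination of paths computed by a network of bounded width, which we take to be nondegenerate and statistically homogeneous across layers. We let the width $N$ and the depth diverge, with $L^3\le N$, token dimension of order $N$, and $P\sim\alpha NL$ examples. In this limit we determine the learning curve exactly. It is a staircase: each circuit is acquired in a first-order transition, located by an explicit complexity of the circuit. At low temperature, a single path requires $NL(H-1-\ln H)/\ln(1+\mathrm{SNR})$ examples, whereas the Gaussian process limit requires at least of order $NH^L$.

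## 1 Introduction

Transformers [1] stack layers that each contain several attention heads. Choosing one head per layer defines an *attention path*, so a linear number of heads provides an exponential number of paths. Tiberi, Mignacco, Irie and Sompolinsky [2] proposed that the ability to combine these paths is a source of good generalization. Their proposal raises two quantitative questions. First, sample complexity: how much data does it take to single out a useful combination? Second, inductive bias: which combinations does the architecture regard as simple?

Using kernel renormalization [3, 4], the authors of [2] expressed the Bayesian predictor through an $H^L\times H^L$ order parameter. Their calculation keeps the number of paths fixed as the width grows. The order parameter is then found numerically on each dataset, and the gain over the Gaussian process (GP) limit is observed in experiments. This leaves open how the gain depends on the depth and on the target.

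More recent works bound the sample complexity of Bayesian networks through the prior probability of the target [5–7], or locate learning transitions in attention models of fixed depth [8–10]. To our knowledge, none gives a learning curve as the depth and the number of paths diverge. Part I of the appendices discusses them further.

In this work we answer both questions for isotropic paths and low-rank targets. Under the assumptions of Sec. 3.1, our contributions are the following.

- We prove an exact learning curve at $P\sim\alpha NL$. The number of paths may be as large as $H^{N^{1/3}}$, far above the width and the sample size.
- We identify the complexity that the architecture assigns to a circuit. It is the exact exponential rate of the circuit's prior probability. Any fixed nonzero overlap with the circuit, at bounded norm, is as unlikely as reproducing it.
- We show that circuits are learned in order of variance per unit of complexity. The sample size is linear in the depth, against exponential in the GP limit.
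- We verify the assumptions for a pointer-chasing task, with targets given by a few paths, by weighted automata, or by a narrow random teacher network.

## 2 Model

We use the architecture of [2], but number the layers from the readout towards the input. An input $x\in\mathbb R^{N_0\times T}$ has $T$ tokens. The network computes

$$x^{(L)}=\frac{V_{\rm in}\,x}{\sqrt{N_0}},\qquad x^{(k-1)}=\frac1{\sqrt{NH}}\sum_{h=1}^H V_k^h\,x^{(k)}\,\Omega_k^h(x),\qquad f(x)=\frac{a\,x^{(0)}e_{t^*}}{\sqrt N}.$$

The learned weights are $V_{\rm in}\in\mathbb R^{N\times N_0}$, $V_k^h\in\mathbb R^{N\times N}$ and $a\in\mathbb R^{1\times N}$. The attention matrices $\Omega_k^h(x)\in\mathbb R^{T\times T}$ are fixed functions of $x$, for instance softmax attention with given query and key weights. The vector $e_{t^*}$ selects the readout token.

**Attention paths formulation.** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius product and norm, and $\|\cdot\|$ for the operator norm. The output is $f(x)=\langle w,\xi(x)\rangle$, where for each path $\pi=(h_1,\dots,h_L)$

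$$w^\pi=\frac{aV_1^{h_1}\cdots V_L^{h_L}V_{\rm in}}{\sqrt{N(NH)^LN_0}},\qquad \xi^\pi=\big(x\,\Omega_L^{h_L}\cdots\Omega_1^{h_1}e_{t^*}\big)^\top .$$

**Circuits.** For $j=1,\dots,J$, a circuit of rank $r_j$ is a coefficient array

$$w_j^\pi=u_j^\top A_{j,1}^{h_1}\cdots A_{j,L}^{h_L}B_j,\qquad \sum_hA_{j,k}^hA_{j,k}^{h\top}=I .$$

Here $A_{j,k}^h\in\mathbb R^{r_j\times r_j}$, $u_j$ is any unit vector, and $B_j\in\mathbb R^{r_j\times N_0}$ is any matrix for which $|w_j|=1$. A circuit is thus a network of width $r_j$, written in the canonical form of a matrix product state [11]. A single path is a circuit of rank one.

## 3 Theory

The training set consists of $P$ independent examples with labels

$$y=\sum_{j=1}^Jb_j\langle w_j,\xi(x)\rangle+\sqrt\Delta\,\zeta ,$$

where $\zeta$ is an independent standard Gaussian. Under the prior $\mathbb P_0$, all learned weights are independent standard Gaussians. The posterior reweights the prior by $\prod_\mu\ell(y^\mu,f(x^\mu))$, where $\ell(\cdot,f)$ is the density of $\mathcal N(f,\mathcal T)$ and $\mathcal T$ is the temperature. We denote posterior averages by $\langle\cdot\rangle_P$. The mean predictor has coefficients $\bar w=\langle w\rangle_P$.

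### 3.1 Statement of theoretical results

**Definitions.** Let $\varphi(\lambda)=\lambda-1-\ln\lambda$ and $\varphi_+(\lambda)=\varphi(\max(\lambda,1))$. Both act on matrices through their eigenvalues. For one circuit, and positive definite matrices $Q,Q'$ that we call *gauges*, put

$$\Phi_k(Q)=\sum_hA_k^{h\top}QA_k^h,\qquad \mathcal L_k(Q,Q')=\operatorname{Tr}\varphi_+\big(H\,Q'^{-1}\Phi_k(Q)\big).$$

The *complexity* of the circuit is

$$c=\lim_{n\to\infty}\frac1n\ \inf_{Q_0=Q_n=I}\ \sum_{k=1}^n\mathcal L_k(Q_{k-1},Q_k).\tag{1}$$

For $S\subseteq\{1,\dots,J\}$ put

$$c_S=\sum_{j\in S}c_j,\qquad w_S=\sum_{j\in S}b_jw_j,\qquad e_S=\Delta+\sum_{j\notin S}b_j^2 .$$

The *action* of $S$ is

$$\mathcal S(S)=c_S+\alpha\min_{v\ge0}\Big[\ln(\mathcal T+v)+\frac{e_S}{\mathcal T+v}\Big].\tag{2}$$

**Assumptions.**

**(A1) Limit.** The parameters $H\ge2$, $J$, $r_j$, $b_j$, $\Delta>0$ and $\mathcal T>0$ are fixed. We let $N,L\to\infty$ with $L^3\le N$, $N_0=\Theta(N)$ and $P/(NL)\to\alpha\in(0,\infty)$.

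**(A2) Isotropic paths.** For every unit array $u$, $\mathbb E\langle u,\xi\rangle^2=1$. The Kolmogorov distance between $\langle u,\xi\rangle$ and $\mathcal N(0,1)$ tends to zero, uniformly in $u$.

**(A3) Circuits.** The circuits are independent of the inputs and the noise. The sequence $k\mapsto(A_{j,k}^h)_{j,h}$ does not depend on $N$ or $L$, and is stationary and ergodic. It may, for example, be constant or i.i.d. Almost surely, for all large $n$, the products $\bigoplus_jA_{j,1}^{h_1}\cdots A_{j,n}^{h_n}$ span $\bigoplus_j\mathbb R^{r_j\times r_j}$.

The spanning condition is the usual injectivity of matrix product states [11], imposed on all circuits jointly. Under (A3), the limit (1) exists almost surely and is deterministic.

**Result 1 (learning curve).** *Assume (A1)–(A3). For all but finitely many $\alpha$, the action has a unique minimizer $S^*$. Whenever it does,*

$$|\bar w-w_{S^*}|\to0,\qquad \mathbb E_{x,y}\big(y-\langle\bar w,\xi(x)\rangle\big)^2\to e_{S^*}$$

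*in probability. A posterior sample satisfies $|w-w_{S^*}|^2\to(e_{S^*}-\mathcal T)_+$ in probability.*

**Result 2 (prior probability of circuits).** *Assume (A1) and (A3). For every $S$ and every fixed $\delta\in(0,1)$,*

$$\mathbb P_0\big(|w|\le1/\delta,\ |\langle w,w_j\rangle|\ge\delta\ \ \forall j\in S\big)\le e^{-\frac{NL}2(c_S-o(1))},\tag{3}$$

$$\mathbb P_0\big(|w-w_S|\le\delta\big)\ge e^{-\frac{NL}2(c_S+o(1))}.\tag{4}$$

*For random circuits, the $o(1)$ terms vanish in probability.*

**Result 3 (value of the complexity).** *Under (A3), a circuit of rank $r$ satisfies*

$$\varphi(H)\le c\le r\,\varphi(H).$$

*The upper bound is attained if $\Phi_k(I)=I$ for all $k$. If the matrices do not depend on $k$, it is attained only in that case, and*

$$c=\inf_{Q\succ0}\operatorname{Tr}\varphi_+\big(HQ^{-1}\Phi(Q)\big).\tag{5}$$

*The objective in (5) is geodesically convex.*

**Derivation.** Complete proofs are in Part II of the appendices.

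The main step is (3). A saddle point over the order parameter is unavailable, since this matrix has $H^L$ rows and rank at most $N$. Moreover, a small overlap at the output says little about any individual layer. We therefore introduce potentials that measure how cheaply the first $k$ layers can reproduce part of a circuit. Over a window of layers, most potentials decay by a factor $H$ per layer, unless the weights contain an exact copy of the circuit. The probability of such a copy is controlled by Wishart matrices of bounded size, which leads to (1).

For (4), we plant the circuits by conditioning a few rows of each value matrix. Result 1 then follows from matching bounds on the partition function and a leave-one-out argument.

### 3.2 Results interpretation and implications for generalization

The first term of the action is the cost of storing the learned circuits. The second is the cost of explaining everything else as noise, which the network does by producing fluctuations of variance $v$.

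At the optimal $v$ we have $\mathcal T+v=\max(\mathcal T,e_{S^*})$, and the action is additive over circuits. Hence

$$j\in S^*\iff \alpha\,b_j^2>c_j\max(\mathcal T,e_{S^*}).\tag{6}$$

Circuits are therefore learned in decreasing order of $b_j^2/c_j$. Learning one lowers the effective noise for the others, so several can be acquired in the same transition.

For a single circuit and $\mathcal T\le\Delta$, the test error jumps from $b^2+\Delta$ to $\Delta$ at

$$P_c=\frac{NL\,c}{\ln(1+b^2/\Delta)}.\tag{7}$$

For a single path, $c=H-1-\ln H$. The threshold grows with the width, which agrees qualitatively with the advantage of narrow networks observed in [2].

In the GP limit the kernel is $K_{\mu\nu}=\langle\xi^\mu,\xi^\nu\rangle/(H^LN_0)$. Let $\mathbf y$ and $\mathbf f_*$ be the vectors of noisy and noiseless labels. The overlap of the GP predictor with the target is

$$\frac{\mathbf f_*^\top(K+\mathcal T)^{-1}\mathbf y}{H^LN_0}=O\Big(\frac{P}{H^LN_0}\Big)$$

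in probability. It therefore does no better than the zero predictor while $P\ll H^LN_0$. Combining paths reduces the dependence on depth from exponential to linear.

## 4 Examples

The claims of this section are verified in Part III of the appendices.

### 4.1 Pointer chasing

**Task definition.** Index the tokens by $t\in\{\pm1,\dots,\pm T/2\}$. For $t>0$ draw independent contents $x_t\sim\mathcal N(0,I_{N_0})$ and independent uniform pointers $\sigma_k^h(t)$. Set $x_{-t}=-x_t$ and $\sigma_k^h(-t)=-\sigma_k^h(t)$. Contents and pointers are redrawn for every example. Head $(k,h)$ makes token $t$ attend to $\sigma_k^h(t)$, so $\xi^\pi$ is the content reached by following $L$ pointers. This is a signed variant of the composition task of [12], and a limit of softmax attention.

Assumption (A2) holds as soon as $T/L\to\infty$. Short sequences thus suffice to make all $H^L$ paths isotropic.

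### 4.2 Targets

**A few paths.** Take $J$ paths whose heads are drawn independently and uniformly. They satisfy (A3), and each has complexity $\varphi(H)$. Any single prescribed path is also covered, by relabeling the heads.

**A narrow teacher.** Take the network of Sec. 2 at fixed width $r$ with Gaussian weights, and normalize its coefficients. It is learned in one transition, at the threshold (7).

**An automaton.** Let $H\ge3$ and $0<s<1$. Take $A^1=\sqrt{1-s}\,e_1e_1^\top$, $A^2=\sqrt s\,e_1e_2^\top$ and $A^3=e_2e_1^\top$, with all other matrices zero. This circuit combines the exponentially many paths in which heads 2 and 3 occur in consecutive pairs. Its complexity is

$$c=\min_{q>0}\big[\varphi_+(H(1-s+q))+\varphi_+(Hs/q)\big].$$

As $H\to\infty$, $c/\varphi(H)\to1-s+2\sqrt s$, which takes every value between 1 and 2. The complexity is therefore not determined by the rank, nor by the set of paths used.

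## 5 Conclusion and Discussion

**Conclusion.** For isotropic paths and low-rank targets, the interplay of paths proposed in [2] gives an exponential gain in sample complexity. One number per circuit, its complexity, describes the architecture's contribution to the whole learning curve.

**Interpretability.** Removing a head sets to zero the coefficients of all paths through it, which is an orthogonal projection of $w$. By Result 1, all heads unused by the learned circuits can be removed simultaneously, with a vanishing change of the mean predictor. For a target made of $J$ paths, at most $J$ heads per layer are needed.

**Limitations and Outlook.** As in [2], attention is fixed and the network is linear in each value matrix. We do not treat correlated paths, ranks that grow with $N$, or circuits whose statistics change with depth. We also do not prove the fixed-depth formula of [2], which concerns a different limit. Finally, the results describe the posterior and say nothing about the time needed to sample it. Related composition tasks are hard for statistical query algorithms [12], so gradient descent may not reach these thresholds.

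# Appendices

# Part I. Further discussion on related theory works

Kernel renormalization was introduced for deep linear networks in [3] and extended to gated networks in [4]. The function $\varphi$ is the Wishart entropy that appears in those works and in [2]. Hanin and Zlokapa [13] treat joint limits of depth, width and sample size for deep linear networks, which have a single path. Bassetti et al. [14] prove exact Wishart representations for linear networks with several outputs or convolutions, when the width exceeds the size of the order parameter. We use a representation of this kind inside each window of layers.

The closest viewpoint to ours is that of Rubin, Davidovich and Ringel [5]. They bound sample complexity from below through the prior probability of alignment with the target, and estimate this probability in deep networks by a variational heuristic. Upper bounds from embedding a narrow teacher in a wide student appear in [6], and for transformers in [7]. Result 2 supplies matching rates in a deep model, and Result 1 turns them into exact thresholds.

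Learning transitions in attention have been derived for copy heads [8], for head specialization in one layer under a replica-symmetric assumption [9], and for networks of fixed depth [10]. Those works learn the attention weights, which we do not. Eq. (7) has the form of the all-or-nothing threshold of sparse regression [15]. Geodesically convex optimization over tensor-network gauges, with a different objective, is developed in [16]. Assumption (A2) is a form of the pointwise normality of [17].

# Part II. Theory

## A Definitions and preliminary facts

### A.1 Notation

Let $E_k\in\mathbb R^{H^k\times N}$ have rows $aV_1^{h_1}\cdots V_k^{h_k}/\sqrt{N(NH)^k}$. Let $R_{j,k}\in\mathbb R^{H^k\times r_j}$ have rows $u_j^\top A_{j,1}^{h_1}\cdots A_{j,k}^{h_k}$. Then

$$w=E_LV_{\rm in}/\sqrt{N_0},\qquad w_j=R_{j,L}B_j,\qquad |R_{j,k}|=1 .$$

The order parameter of [2] is the posterior mean of $H^LE_LE_L^\top$.

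We identify a family of matrices indexed by heads or paths with the stack of their rows. Left multiplication of a family acts on each member. We omit $j$ when discussing one circuit.

For a $q\times N$ standard Gaussian matrix $G$ with $q$ fixed, $W=GG^\top/N$ has density

$$z_N(\det W)^{-(q+1)/2}e^{-\frac N2\operatorname{Tr}\varphi(W)},\qquad z_N\sim\mathrm{const}\cdot N^{q(q+1)/4}.\tag{8}$$

In particular, $\mathbb E\,e^{\theta N\operatorname{Tr}\varphi(W)/2}=z_N/z_{(1-\theta)N}$ stays bounded as $N\to\infty$, for each $\theta\in(0,1)$.

### A.2 Regular layers

Call $k$ *regular*, with constants $(n_0,\gamma)$, if

$$\sum_\pi\Big|\sum_jy_jA_j^\pi z_j\Big|^2\ge\gamma\sum_j|y_j|^2|z_j|^2\tag{9}$$

for all matrices $y_j$ with a common number of rows and all vectors $z_j$. Here $A_j^\pi$ runs over the products through layers $k+1,\dots,k+n_0$.

If these products span, the map $(X_j)\mapsto(\sum_j\operatorname{Tr}A_j^\pi X_j)_\pi$ is injective. Applying this row by row gives (9) for some $\gamma>0$. By (A3), suitable constants make $k$ regular with probability arbitrarily close to one. Assumption (A3) and stationarity also force $\Phi_k(I)\succ0$ almost surely. Hence products that span at one length span at all greater lengths.

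If $L-n_0$ is regular, (9) gives $|B_j|^2\le1/\gamma$. So $|B_j|\le\ln L$ with probability tending to one. Since we claim convergence in probability, we may pass to subsequences and assume this bound. In Appendices C–E we fix a typical realization of the circuits.

For $i\ne j$, the map $X\mapsto\sum_hA_{i,k}^hXA_{j,k}^{h\top}$ does not increase the operator norm. Over a regular block, for unit vectors $u,u'$ and $\|X\|\le1$,

$$2\sum_\pi u^\top A_i^\pi XA_j^{\pi\top}u'\le2-\sum_\pi|u^\top A_i^\pi X-u'^\top A_j^\pi|^2\le2-\gamma .$$

The number of disjoint regular blocks grows linearly in $L$. Starting from $X=B_iB_j^\top$, we obtain $\langle w_i,w_j\rangle\to0$.

### A.3 Cost of amplification

Define

$$C_{k,n}(X)=\inf\Big\{\sum_{i=1}^n\mathcal L_{k+i}(Q_{i-1},Q_i):\ Q_0=I,\ Q_n=e^{-X}I\Big\}.$$

The function $\mathcal L_k$ is nondecreasing in its first argument, nonincreasing in its second, and invariant under their common rescaling. Therefore any gauges satisfy

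$$\sum_{i=1}^n\mathcal L_{k+i}(Q_{i-1},Q_i)\ge C_{k,n}\Big(\ln\frac{\lambda_{\min}(Q_0)}{\lambda_{\max}(Q_n)}\Big).\tag{10}$$

**Lemma 1.** *The limit (1) exists almost surely and in $L^1$, and $c\ge\varphi(H)$. There is $\kappa>0$ with $c\le\kappa\ln H$ such that, almost surely,*

$$\liminf_n\frac1n\inf_X\big[C_{0,n}(X)-\kappa X\big]\ge c .$$

*Proof.* Concatenating gauges gives $C_{0,n+n'}(X+X')\le C_{0,n}(X)+C_{n,n'}(X')$. Scalar gauges give $C_{0,n}(nx)\le nr\varphi_+(Hre^x)$. By Kingman's subadditive ergodic theorem, $C_{0,n}(nx)/n$ converges to a deterministic $c(x)$. This function is nondecreasing, and it is convex by the same concatenation. Monotonicity makes the convergence locally uniform.

Let $\lambda_i$ be the top eigenvalue of $HQ_i^{-1}\Phi_i(Q_{i-1})$. Since $\Phi_i$ preserves the trace, $\lambda_i\ge H\operatorname{Tr}Q_{i-1}/\operatorname{Tr}Q_i$. The function $t\mapsto\varphi_+(e^t)$ is convex and nondecreasing, so

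$$C_{0,n}(nx)\ge n\varphi_+(He^x).$$

The gauges $Q_i=H^i\Phi_i\cdots\Phi_1(I)$ cost nothing and satisfy $Q_n\preceq rH^nI$. By (10) and continuity, $c(-\ln H)=0$.

Let $\kappa$ be a subgradient of $c(\cdot)$ at zero. Then $c\le\kappa\ln H$. The bound $C_{0,n}(nx)\ge n(c+\kappa x)$ holds for $x\le-\ln H$ because its right side is nonpositive. It holds for large $x$ by the last display. In between, it holds up to $o(n)$ by uniform convergence. ∎

## B Derivation of Result 3

The lower bound is in Lemma 1. The gauges $Q_k=\Phi_k\cdots\Phi_1(I)$ for $k<n$ cost $r\varphi(H)$ per layer, and the last step costs at most $r\varphi_+(Hr)$. This gives the upper bound.

If $\Phi_k(I)=I$, the spectrum of $\Phi_k(Q)$ is majorized by that of $Q$, so $\det\Phi_k(Q)\ge\det Q$. The $rn$ eigenvalues entering (1) then have product at least $H^{rn}$. Convexity gives $c\ge r\varphi(H)$.

Now let $\Phi_k=\Phi$, and let $\#$ denote the matrix geometric mean. We use three standard facts [18]. The mean is monotone in both arguments. It commutes with exterior powers. It satisfies Ando's inequality $\Phi(Q\#R)\preceq\Phi(Q)\#\Phi(R)$.

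By the first two facts, for each $q$, the product of the top $q$ eigenvalues of $(Q'\#R')^{-1}(\Phi(Q)\#\Phi(R))$ is at most the geometric mean of the corresponding products for $Q'^{-1}\Phi(Q)$ and $R'^{-1}\Phi(R)$. Ando's inequality and weak majorization now give

$$\mathcal L(Q\#R,Q'\#R')\le\tfrac12\big[\mathcal L(Q,Q')+\mathcal L(R,R')\big].$$

Thus $\mathcal L$ is jointly geodesically convex.

Jensen's inequality holds for barycenters in spaces of nonpositive curvature, and barycenters in a product are computed coordinatewise [19]. When $Q_0=Q_n$, both coordinates of the pairs $(Q_{k-1},Q_k)$ have the same barycenter $\bar Q$. The sum in (1) is therefore at least $n\mathcal L(\bar Q,\bar Q)$. Constant interior gauges give the reverse bound, which proves (5).

Finally, $\Phi$ has a fixed point $Q_*$ of trace one, which is positive definite by (A3). The objective in (5) equals $r\varphi(H)$ at $Q_*$. Its derivative there in a direction $X$ is $(H-1)\operatorname{Tr}Q_*^{-1}(\Phi(X)-X)$. If this always vanishes, $Q_*^{-1}$ is fixed by $X\mapsto\sum_hA^hXA^{h\top}$. So is the singular positive semidefinite matrix $Q_*^{-1}-\lambda_{\min}(Q_*^{-1})I$, which must vanish by (A3). Hence $\Phi(I)=I$. ∎

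## C Derivation of the upper bound on the prior

Fix $\eta>0$. Call the window of layers $k+1,\dots,k+n$ *good* if $k$ is regular and, for every circuit $j$ and every $X$,

$$C_{k+n_0,\,n-n_0}(X)\ge n(c_j-\eta)+\kappa_jX .$$

Choose $(n_0,\gamma)$ so that, for all large $n$, a window is good with probability at least $1-\eta$. This is possible by A.2 and Lemma 1. Apply the ergodic theorem and average over the $n$ offsets. For large $L$, all but at most $2n$ layers can then be tiled by consecutive windows, of which at most a fraction $2\eta$ are not good.

### C.1 Potentials

For one circuit, $Y\in\mathbb R^{N\times r}$ and an exponent $p\ge4$, define

$$F_k(Y)=2\langle R_k,E_kY\rangle-|E_kY|^2\le1,\qquad \Psi_k^p=\max_{F_k(Y)>0}\big[p\ln F_k(Y)-\ln|Y|^2\big].$$

Almost surely $E_k^\top R_k\ne0$. The maximum is attained, because the objective tends to $-\infty$ as $Y\to0$, as $|Y|\to\infty$, and as $F_k\to0$. Differentiating, a maximizer satisfies

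$$Y=(E_k^\top E_k+\varepsilon)^{-1}E_k^\top R_k,\qquad F_k(Y)=p\,\varepsilon|Y|^2=|E_kY|^2+2\varepsilon|Y|^2\tag{11}$$

for some $\varepsilon>0$. Thus $p-2=|E_kY|^2/(\varepsilon|Y|^2)$. As a function of $\ln\varepsilon$, the logarithm of this ratio is 3-Lipschitz. So the maximizers for two exponents satisfy

$$|\ln\varepsilon-\ln\varepsilon'|\ge\tfrac13\big|\ln(p-2)-\ln(p'-2)\big|.\tag{12}$$

For a window, put $\mathcal V^\pi=V_{k+1}^{h_1}\cdots V_{k+n}^{h_n}/(NH)^{n/2}$ and $\mathcal Ay=(yA^\pi)_\pi$. The map $\mathcal A$ is an isometry, and both it and its adjoint commute with left multiplication. We have $E_{k+n}=E_k\mathcal V$ and $R_{k+n}=\mathcal AR_k$.

Decompose $\mathcal VY=\mathcal Ay+z$, with $z$ orthogonal to the range of $\mathcal A$. Then $F_{k+n}(Y)=F_k(y)-|E_kz|^2$. Consequently

$$\Psi_{k+n}^p-\Psi_k^p\le\ln\|\mathcal V\|^2\le2\sum_{i=1}^n\ln(2+t_i),\qquad t_i=\Big(\frac{\|V_{k+i}\|}{\sqrt N}-\sqrt H-1\Big)_+ .\tag{13}$$

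The standard bound on Gaussian operator norms [20] gives $\mathbb P_0(t_i>t)\le e^{-Nt^2/2}$.

### C.2 The cost of a window

Round the nonzero singular values of $E_k$ up to powers of two, obtaining $\tilde E$. Then $E_k=\tilde ED$ with $I/2\preceq D\preceq I$. Call the nonzero eigenvalues of $\tilde E^\top\tilde E$ *levels*. There are at most $N$ of them.

For a level $s$, project the columns of all the matrices $\tilde E^\top R_{j,k}$ on its eigenspace. Let $\mathcal X_s$ be the span of these projections. It has dimension at most $\sum_jr_j$, and depends only on the weights up to layer $k$.

For a set $\mathcal I$ of levels, let the columns of $O$ be an orthonormal basis of $\bigoplus_{s\in\mathcal I}\mathcal X_s$, ordered by decreasing level. Write $O^\top D=D_{\mathcal I}Z_0$, with $D_{\mathcal I}$ lower triangular and $Z_0$ having orthonormal rows. The singular values of $D_{\mathcal I}$ lie in $[1/2,1]$.

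Recursively, stack the rows of $(Z_{i-1}V_{k+i}^h/\sqrt N)_h$, with $h$ as the fastest index. Factor the stack as $M_iZ_i$, with $M_i$ square and lower triangular and $Z_i$ having orthonormal rows. Let $M_i^h$ consist of the rows of $M_i$ with head $h$. Then

$$Z_0\mathcal V^\pi=\mathcal M^\pi Z_n,\qquad \mathcal M^\pi=H^{-n/2}M_1^{h_1}\cdots M_n^{h_n}.\tag{14}$$

Given the past, the matrices $W_i=M_iM_i^\top$ are independent Wishart matrices. For an integer $d$ chosen below, define

$$\mathcal C_{\mathcal I}=\sum_i\operatorname{Tr}\varphi(W_i),\qquad \mathcal C=\max\Big(\sum_it_i^2,\ \max_{|\mathcal I|\le d}\mathcal C_{\mathcal I}\Big).$$

By (8), for fixed $n$, $d$ and $\theta\in(0,1)$,

$$\mathbb E_0\big[e^{\theta N\mathcal C/2}\mid\text{past}\big]=O(N^d).\tag{15}$$

### C.3 Exact copies of circuits are costly

**Lemma 2.** *Consider a good window, a set $\mathcal I$ of levels and a set $S'$ of circuits. Suppose that for each $j\in S'$ there are a nonzero $y_j\in\mathbb R^{d_j\times r_j}$ and a matrix $Y_j$ such that, for all $\pi$, the first $d_j$ rows of $\mathcal M^\pi Y_j$ equal $y_jA_j^\pi$. Then*

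$$\sum_{j\in S'}\Big[n(c_j-\eta)+\kappa_j\ln\frac{|y_j|^2}{|Y_j|^2}\Big]\le\mathcal C_{\mathcal I}+C_0\ln(2+\mathcal C_{\mathcal I}),$$

*where $C_0$ depends only on $n_0$, $\gamma$ and the $\kappa_j$.*

*Proof.* Order $S'$ so that $d_j$ is nondecreasing. At step $i$, let $\Pi_j$ denote truncation to the first $d_jH^i$ coordinates. Let $M_{j,i}$ be the corresponding leading block of $M_i$, which is invertible. Define $Y_{j,0}=y_j$, and define $Y_{j,i}$ by

$$M_{j,i}^hY_{j,i}=\sqrt H\,Y_{j,i-1}A_{j,k+i}^h\qquad\text{for all }h .$$

Triangularity has two consequences. First, $Y_{j,n}=\Pi_jY_j$. Second, for $j'>j$, the truncation $\Pi_jY_{j',i}$ satisfies the same recursion with $M_{j,i}$ and $A_{j'}$.

Let $\mathcal N_{j,i}$ be the span of the columns of $\Pi_jY_{j',i}$ over $j'>j$. Then $M_{j,i}^h$ maps $\mathcal N_{j,i}$ into $\mathcal N_{j,i-1}$. Let $\hat Y_{j,i}$ be the projection of $Y_{j,i}$ orthogonal to $\mathcal N_{j,i}$, and put $Q_{j,i}=\hat Y_{j,i}^\top\hat Y_{j,i}$.

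A vector $\hat Y_{j,i}z_j$ has the form $\sum_{j'\ge j}\Pi_jY_{j',i}z_{j'}$. The maps $H^{-i/2}M_{j,1}^{h_1}\cdots M_{j,i}^{h_i}$ send it to $\sum_{j'\ge j}\Pi_jy_{j'}A_{j'}^\pi z_{j'}$. The spanning property therefore gives $Q_{j,i}\succ0$ for $i\ge n_0$. Using (9) and $\|W_i\|\le2+2\mathcal C_{\mathcal I}$, we also get

$$\lambda_{\min}(Q_{j,n_0})\ge\gamma|y_j|^2(2+2\mathcal C_{\mathcal I})^{-n_0},\qquad \lambda_{\max}(Q_{j,n})\le|Y_j|^2.\tag{16}$$

Pad the frames $O_{j,i}=\hat Y_{j,i}Q_{j,i}^{-1/2}$ with zeros. They are mutually orthogonal, because the columns of $\Pi_j\hat Y_{j',i}$ lie in $\mathcal N_{j,i}$ for $j'>j$. For $i>n_0$, the recursion gives

$$O_{j,i-1}^\top M_i^hO_{j,i}=\sqrt H\,Q_{j,i-1}^{1/2}A_{j,k+i}^hQ_{j,i}^{-1/2}.$$

The function $M\mapsto\operatorname{Tr}\varphi_+(M^\top M)$ is orthogonally invariant and nondecreasing in the singular values. It is convex, because $s\mapsto\varphi_+(s^2)$ is even and convex. It does not increase under compression to subspaces. Nor does it increase when off-diagonal blocks are removed, since that operation averages over changes of sign. Hence

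$$\operatorname{Tr}\varphi(W_i)\ge\sum_{j\in S'}\mathcal L_{j,k+i}(Q_{j,i-1},Q_{j,i}).$$

Sum over $n_0<i\le n$, and apply (10), (16) and the definition of a good window. ∎

### C.4 The window inequality

**Lemma 3.** *For all sufficiently large $n$, there are an integer $d$ and a finite set of exponents, both independent of $N$ and $L$, with the following property. Let $\bar\Psi_{j,k}$ be the average of $\Psi_{j,k}^p$ over these exponents. Then every good window satisfies*

$$\sum_{j\in S}\big[n(c_j-\eta)+\kappa_j(\bar\Psi_{j,k+n}-\bar\Psi_{j,k})\big]\le(1+\eta)\,\mathcal C+\eta n.\tag{17}$$

*Proof.* By (13), the left side is at most $\sum_j[nc_j+2n\kappa_j\ln(2+\sqrt{\mathcal C})]$. So (17) holds once $\mathcal C$ exceeds a constant $\bar{\mathcal C}(n)$. Assume $\mathcal C\le\bar{\mathcal C}$. There are then constants $\Lambda,\lambda_0,\nu$, independent of $d$, such that for every $\mathcal I$ with $|\mathcal I|\le d$:

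- $\|\mathcal V\|^2\le\Lambda$.
- The stack $\mathcal M$ and its leading blocks have singular values at least $\lambda_0$, because $W_i\succeq e^{-\bar{\mathcal C}-1}I$.
- At most $\nu$ singular values of $\mathcal M$ exceed $2H^{-n/2}$. Indeed, $H^{n/2}\mathcal M$ is the product of the matrices $M_i\otimes I_{H^{n-i}}$, and each $M_i$ has at most $\bar{\mathcal C}/\varphi(4^{1/n})$ singular values above $2^{1/n}$.

Choose a large $\omega$, and then a large $m$, as specified below. Use the exponents $p=2+\omega^{7l}$ for $l=1,\dots,m$. For each pair $(j,p)$, take a maximizer $Y$ at layer $k+n$, with its $\varepsilon$ from (11). Let $\mathcal I$ consist of the levels lying in at least one of the intervals $[\varepsilon/\omega,\,pH^n\varepsilon]$. Levels are powers of four, so $|\mathcal I|$ is bounded in terms of $J,H,n,\omega,m$. We take this bound as $d$.

*Step 1: most exponents are quiet.* For a given $(j,p)$, call a level *low*, *near* or *high* according to whether it lies below, inside or above $[\varepsilon/\omega,\omega\varepsilon]$. Let $\Pi_{\rm near}$ project on the sum of the spaces $\mathcal X_s$ of the near levels. Call $(j,p)$ *quiet* if $\|\Pi_{\rm near}D\mathcal V\|^2\le8H^{-n}$.

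By (12), for fixed $j$ the near levels of different exponents are disjoint. By (14), the row Gram matrix of $O^\top D\mathcal V$ is at most $4H^{-n}I+W'$, with $W'\succeq0$ of trace at most $\nu\Lambda$. A pair that is not quiet takes at least $4H^{-n}$ of this trace. So all but at most $J\nu\Lambda H^n$ exponents are quiet for every $j$.

*Step 2: a comparison inequality.* Fix a quiet pair. Write $F=F_{k+n}(Y)$ and $X=\Psi_{k+n}^p-\Psi_k^p$. Suppose that

$$e^X>640\,H^{-n}.\tag{18}$$

Let $\Pi$ project on $\bigoplus_s\mathcal X_s$, and decompose $\Pi D\mathcal VY=\mathcal Ay+z$ orthogonally. Put $\tilde F(y)=F_k(D^{-1}y)=2\langle R_k,\tilde Ey\rangle-|\tilde Ey|^2$. The projector $\Pi$ commutes with $\tilde E^\top\tilde E$ and fixes $\tilde E^\top R_k$. Together with (11), this gives

$$F\le\tilde F(y)-|\tilde Ez|^2,\qquad |y|^2\le\Lambda|Y|^2,\qquad |\tilde Ey|^2\le F=p\varepsilon|Y|^2.\tag{19}$$

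Suppose $\tilde F(y')\ge(1+\tau/p)F$ for some $\tau>-4$. Testing $\Psi_k^p$ with $D^{-1}y'$, and using $(1+\tau/p)^p\ge(1+\tau/4)^4$, we obtain

$$e^X(1+\tau/4)^4\le4|y'|^2/|Y|^2.\tag{20}$$

*Step 3: the high levels are almost exact.* Apply (20) to $y'=y$, with $\tau=|\tilde Ez|^2/(\varepsilon|Y|^2)$. This gives $\tau\le4\Lambda H^n$, and hence

$$|z_{\rm high}|^2\le4\Lambda H^n|Y|^2/\omega.\tag{21}$$

*Step 4: the low levels can be dropped.* Put $\beta=\langle R_k,\tilde Ey_{\rm low}\rangle$ and $t=\sqrt{\omega/\Lambda}-1$. By (19), the matrix $y'=y+ty_{\rm low}$ satisfies

$$|y'|^2\le\omega|Y|^2,\qquad \tilde F(y')\ge F+2t\beta-F/p .$$

If $\beta\ge F/p$, then (20) gives $(1+(2t-1)/4)^4\le4\omega H^n$. This fails for large $\omega$, since the left side grows like $\omega^2$. So $\beta<F/p$, and $\tilde F(y-y_{\rm low})\ge(1-2/p)F$. Now (20) with $\tau=-2$ gives

$$e^X\le64\,|y-y_{\rm low}|^2/|Y|^2 .$$

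*Step 5: an exact copy.* Quietness gives $|y_{\rm near}|^2\le8H^{-n}|Y|^2$. High levels outside $\mathcal I$ exceed $pH^n\varepsilon$, so by (19) they carry squared norm at most $H^{-n}|Y|^2$. Let $y_+$ and $z_+$ be the coordinates of $y$ and $z$ on the high levels inside $\mathcal I$. Then $e^X\le64(9H^{-n}+|y_+|^2/|Y|^2)$. With (18), this gives

$$e^X\le640\,|y_+|^2/|Y|^2 .$$

These levels occupy the first $d_j$ columns of $O$, for some $d_j$. Let $D_+$ be the corresponding leading block of $D_{\mathcal I}$, and put $y_j=D_+^{-1}y_+$. By (14), the first $d_j$ rows of the matrices $\mathcal M^\pi Z_nY$ form the family $\mathcal Ay_j+D_+^{-1}z_+$.

The last term can be removed by changing $Z_nY$ by at most $2|z_+|/\lambda_0$ in norm. By (21), this is at most $|Y|$ for large $\omega$. We obtain a pair $(y_j,Y_j)$ as in Lemma 2, with $|y_j|\ge|y_+|$ and $|Y_j|\le2|Y|$. Hence

$$e^X\le2560\,|y_j|^2/|Y_j|^2 .$$

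*Step 6: averaging.* Take an exponent that is quiet for all $j$. Apply Lemma 2 to the circuits of $S$ that satisfy (18). Each other circuit has $nc_j+\kappa_jX_j\le\kappa_j\ln640$, because $c_j\le\kappa_j\ln H$. Therefore

$$\sum_{j\in S}\big[n(c_j-\eta)+\kappa_jX_j\big]\le\mathcal C+C_0\ln(2+\mathcal C)+\sum_j\kappa_j\ln2560 .$$

For the remaining exponents, the left side is at most $\sum_j(nc_j+\kappa_j\ln\Lambda)$. Their number is bounded independently of $m$, so for large $m$ they add at most 1 to the average. Since $C_0$ does not depend on $n$, (17) follows for large $n$. ∎

### C.5 Summation over windows

Outside an event of probability $e^{-\Omega(NL^2)}$, the matrices $a$, $V_k$ and $V_{\rm in}$ all have norm at most $L\sqrt N$. Since $F_0(Y)\le\min(1,2|E_0||Y|)$, we then have $\Psi_0^p\le\ln(4L^2)$.

On the event in (3), test $\Psi_{j,L}^p$ with

$$Y=\pm\frac{\delta^3}{\ln^2L}\,\frac{V_{\rm in}B_j^\top}{\sqrt{N_0}} .$$

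For the right sign, $F_L(Y)\ge\delta^4/\ln^2L$ and $|Y|=O(L)$. So $\Psi_{j,L}^p\ge-O(\ln L)$ for $j\in S$.

By (13), the leftover layers raise the potentials by $O(\ln L)$. For a window that is not good, (13) bounds the left side of (17) by $\mathcal C+C_1n$. Summing over windows gives

$$(1+\eta)\sum_{\rm windows}\mathcal C\ge L(c_S-C_2\eta)-O(\ln L),$$

where $C_1$ and $C_2$ depend only on $J$, $c_j$ and $\kappa_j$. By (15) and Markov's inequality, this event has probability at most

$$\exp\Big[-\frac{\theta NL}{2}\cdot\frac{c_S-C_2\eta-o(1)}{1+\eta}+O(L\ln N)\Big].$$

Letting $\theta\to1$ and $\eta\to0$ proves (3). ∎

## D Derivation of the lower bound on the prior

Write $\|\cdot\|_4$ for the Schatten 4-norm.

**Lemma 4.** *Fix $S$, $v>0$ and $\eta>0$. There is an event for $(a,V_1,\dots,V_L)$, of probability at least $e^{-NL(c_S+\eta)/2}$ for large $N$, and a matrix $V_*$ depending on these weights, such that in conditional probability*

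$$|E_L|^2\to v,\qquad L\|E_L\|_4^4\to0,\qquad \Big|\frac{E_LV_*}{\sqrt{N_0}}-w_S\Big|\to0,\qquad \frac{|V_*|^2}{NL}\to0 .$$

*Proof.* Let $A_k^h$ be the direct sum of the circuits in $S$, of total rank $r$. Let $R_k$ be the concatenation of the $R_{j,k}$, and let $B$ be the stack of the $b_jB_j$. If $S$ is empty, the terms involving these matrices are absent.

We first choose gauges. For each circuit, take $n$ with $\mathbb E\,C_{0,n}(0)/n$ close to $c_j$. By dominated convergence, this remains true when the gauges are restricted to a large compact set. Tile the layers as in Appendix C, using identity gauges on leftover layers. We obtain block-diagonal gauges $Q_k$ in a fixed compact set such that

$$M_k^h=\sqrt H\,Q_{k-1}^{1/2}A_k^hQ_k^{-1/2}\qquad\text{satisfies}\qquad\sum_k\operatorname{Tr}\varphi_+(M_k^\top M_k)\le L(c_S+\eta/2).$$

Put $\vartheta=L^{-3/4}$, $g_k=1$ for $k<L$, and $g_L=L^{3/8}$. Condition on $|E_0|^2\in[v,v+1/L]$, which has probability $e^{-O(N)}$. Choose $Y_0\in\mathbb R^{N\times r}$ with orthonormal columns and $E_0Y_0Q_0^{1/2}=\vartheta R_0$.

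Given $Y_{k-1}$, the stack $G_k=(Y_{k-1}^\top V_k^h)_h$ is a standard Gaussian $rH\times N$ matrix, independent of the past. For a large constant $C$, condition on

$$g_k^2M_kM_k^\top\preceq G_kG_k^\top/N\preceq Cg_k^2I .$$

For $k<L$, integrate (8) over a small ball just above $\max(I,M_kM_k^\top)$. This shows that the probability is at least $\exp(-\frac N2[\operatorname{Tr}\varphi_+(M_k^\top M_k)+\eta/4])$, uniformly in $k$. For $k=L$ it is at least $e^{-O(NL^{3/4})}$. The product has the required size.

The matrix $\sqrt N\,g_kG_k^\top(G_kG_k^\top)^{-1}M_k$ is a contraction. Adding columns from the kernel of $G_k$, we obtain $Y_k$ with orthonormal columns and $G_kY_k=\sqrt Ng_kM_k$. It depends only on $G_k$. The conditioning therefore leaves the components of $V_k^h$ orthogonal to $Y_{k-1}$ Gaussian.

With $E_{k-1}^\perp=E_{k-1}(I-Y_{k-1}Y_{k-1}^\top)$, write $E_k=E_k'+E_k''$, where

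$$E_k'=\Big(\frac{E_{k-1}Y_{k-1}G_k^h}{\sqrt{NH}}\Big)_h,\qquad E_k''=\Big(\frac{E_{k-1}^\perp V_k^h}{\sqrt{NH}}\Big)_h .$$

Put $X_k=E_kY_kQ_k^{1/2}$. Then $|E_k'|=O(g_k|X_{k-1}|)$ and

$$X_k=g_k(X_{k-1}A_k^h)_h+E_k''Y_kQ_k^{1/2}.$$

Given the past and $G_k$, the matrix $E_k''$ is a centered Gaussian. Its squared norm has mean $|E_{k-1}^\perp|^2$ and variance at most $2|E_{k-1}|^4/N$. Also $\mathbb E|E_k''Y_k|^2\le r|E_{k-1}|^2/N$. Since $X\mapsto(XA_k^h)_h$ is an isometry,

$$\mathbb E\,|X_k/g_k-\vartheta R_k|^2=O\Big(\frac1N\sum_{i<k}\mathbb E|E_i|^2\Big),$$

$$\mathbb E\,\big||E_k|^2-|E_{k-1}|^2\big|=O\Big(g_k^2\,\mathbb E|X_{k-1}|^2+\frac{\mathbb E|E_{k-1}|^2}{\sqrt N}\Big).$$

We have $L/N\le L^{-1/2}\vartheta^2$, $\sum_kg_k^2\vartheta^2\to0$ and $L/\sqrt N\to0$. Induction therefore gives $\mathbb E|E_k|^2\le v+1$ for all $k$. It follows that $|E_L|^2\to v$, and that $|X_L/(g_L\vartheta)-R_L|=O(L^{-1/4})$ in probability. The matrix

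$$V_*=\sqrt{N_0}\,Y_LQ_L^{1/2}B/(g_L\vartheta)$$

has squared norm $O(NL^{3/4}\ln^2L)$, and gives the last two limits.

Finally, the Gaussian fourth-moment formula gives, conditionally on the past,

$$\mathbb E\|E_k''\|_4^4\le\frac{1+1/N}{H}\|E_{k-1}\|_4^4+\frac{|E_{k-1}|^4}{N}.$$

Hence $\mathbb E\|E_k\|_4\le0.9\,\mathbb E\|E_{k-1}\|_4+O(N^{-1/4}+g_k\vartheta)$ for large $N$. So $\mathbb E\|E_L\|_4=O(L^{-3/8})$, which gives the second limit. ∎

For a symmetric set $\mathcal K$, the Gaussian shift inequality reads

$$\mathbb P(V_{\rm in}\in V_*+\mathcal K)\ge e^{-|V_*|^2/2}\,\mathbb P(V_{\rm in}\in\mathcal K).$$

Apply it to $\mathcal K=\{V:|E_LV|\le\delta\sqrt{N_0}/2\}$, with $v=\delta^2/9$. By Markov's inequality, $\mathcal K$ has probability at least $1/2$ when $|E_L|^2$ is close to $v$. This proves (4), and completes Result 2. ∎

## E Derivation of the learning curve

All limits in this appendix are in probability. Let $Z=\mathbb E_0\prod_\mu\ell(y^\mu,f(x^\mu))$.

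### E.1 Lower bound on the partition function

**Lemma 5.** *For every $S$, $-\frac2{NL}\ln Z\le\mathcal S(S)+\alpha\ln2\pi+o(1)$.*

*Proof.* Fix $v>0$, and a sequence of weights along which the limits of Lemma 4 hold. Given these weights, $w$ is Gaussian with covariance $\Sigma=E_LE_L^\top\otimes I/N_0$. We have $\operatorname{Tr}\Sigma\to v$ and $P\operatorname{Tr}\Sigma^2\to0$. Integrating over $V_{\rm in}$ gives the density of $\mathcal N(0,K+\mathcal T)$ at $\mathbf y$, where $K_{\mu\nu}=\langle\xi^\mu,\Sigma\xi^\nu\rangle$.

For an independent $g\sim\mathcal N(0,\Sigma)$ we have $|g|^2\to v$. By (A2),

$$\mathbb E\,e^{-t^2K_{\mu\mu}/2}=\mathbb E\,e^{it\langle g,\xi\rangle}\to e^{-t^2v/2}.$$

So $K_{\mu\mu}\to v$. The means converge too, so the convergence holds in $L^1$. By concavity,

$$\tfrac1P\ln\det(K+\mathcal T)\le\ln(\mathcal T+v)+o(1).$$

Put $\rho^\mu=y^\mu-\langle E_LV_*/\sqrt{N_0},\xi^\mu\rangle$. The vector $\mathbf y-\rho$ has squared $(K+\mathcal T)^{-1}$-norm at most $|V_*|^2=o(P)$. The variables $\rho^\mu$ converge to $\mathcal N(0,e_S)$, in law and in second moment. For $C>v$, set

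$$\tilde\rho^\mu=\rho^\mu\,\mathbf 1\{|\rho^\mu|\le C,\ K_{\mu\mu}\le C\}.$$

Then $\limsup\mathbb E|\rho-\tilde\rho|^2/P$ tends to zero as $C\to\infty$.

Let $\Pi$ project orthogonally to the single vector $\Sigma^{1/2}\mathbb E[\tilde\rho^\mu\xi^\mu]$. Put $\Sigma'=\Sigma^{1/2}\Pi\Sigma^{1/2}$, and let $K'\preceq K$ be its kernel. Since $\|\Sigma\|\to0$, we still have $K'_{\mu\mu}\to v$. The vectors $\Sigma'\tilde\rho^\nu\xi^\nu$ are independent and centered, so isotropy gives

$$\mathbb E\Big(\sum_{\nu\ne\mu}K'_{\mu\nu}\tilde\rho^\nu\Big)^2\le C^2P\operatorname{Tr}\Sigma^2\to0 .$$

Thus $|(K'-v)\tilde\rho|^2=o(P)$, and

$$\tilde\rho^\top(K+\mathcal T)^{-1}\tilde\rho\le\tilde\rho^\top(K'+\mathcal T)^{-1}\tilde\rho=\frac{|\tilde\rho|^2}{\mathcal T+v}+o(P).$$

Letting $C\to\infty$ gives $\mathbf y^\top(K+\mathcal T)^{-1}\mathbf y/P\le e_S/(\mathcal T+v)+o(1)$.

By Fubini's theorem, with high probability over the data, both bounds hold on at least half of the event of Lemma 4. Let $\eta\to0$ and take the infimum over $v>0$. ∎

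### E.2 Concentration of the posterior

The *state* of $w$ is the pair $(m,v)$, with $m_j=\langle w,w_j\rangle$ and $v=|w-\sum_jm_jw_j|^2$. For an example, put $s_j=\langle w_j,\xi\rangle$.

Suppose the state converges to $(m,v)$. By (A2), A.2 and the Cramér–Wold theorem, $(s,y,f)$ converges in law to

$$s\sim\mathcal N(0,I_J),\qquad y=b\cdot s+\sqrt\Delta\,\zeta,\qquad f=m\cdot s+\sqrt v\,\zeta',$$

with $s,\zeta,\zeta'$ independent standard Gaussians. Write $\mathbb E_G$ for this law. For a bounded continuous function $\psi(s,y,f)$, define

$$q_\psi(s,y)=\mathbb E_G\big[\ell(y,f)\,e^\psi\mid s,y\big].$$

In particular, $q_0(s,\cdot)$ is the density of $\mathcal N(m\cdot s,\mathcal T+v)$.

**Lemma 6.** *For every $(m,v)$, $\psi$ and $\eta>0$, there is a neighborhood $\mathcal U$ of $(m,v)$ such that, with probability tending to one,*

$$\frac1P\ln\mathbb E_0\Big[\mathbf 1_{\mathcal U}\prod_\mu\ell^\mu e^{\psi^\mu}\Big]\le\mathbb E_G\ln q_\psi-\frac1{2\alpha}\sum_{j:\,m_j\ne0}c_j+\eta .$$

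*Proof.* Choose $\iota>0$ with $\mathbb E_G\ln(q_\psi+\iota)\le\mathbb E_G\ln q_\psi+\eta/4$. The ratio $\ell e^\psi/(q_\psi+\iota)$ is bounded and continuous, and its $\mathbb E_G$-mean is at most 1. For small $\mathcal U$ and large $N$, its mean over an example is therefore at most $e^{\eta/4}$, uniformly over $w$ with state in $\mathcal U$.

Integrate the product of the $P$ ratios over $\mathcal U$ against the prior. By Fubini's theorem and Markov's inequality, the integral is at most $\mathbb P_0(\mathcal U)e^{\eta P/2}$ with high probability. Bound $\mathbb P_0(\mathcal U)$ by (3), and apply the law of large numbers to the bounded function $\ln(q_\psi+\iota)$. ∎

Large norms are negligible. For any $C$, (A2) gives an $R$ such that $\mathbb E\,\ell(y,f)\le e^{-C}$ whenever $|w|\ge R$ and $N$ is large. We also have $\mathbb E_0|w|^2=1$, and $Z\ge e^{-O(P)}$ by Lemma 5. For large $R$, it follows that

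$$\big\langle(1+|w|^2)\mathbf 1_{|w|\ge R}\big\rangle_P\to0.\tag{22}$$

For $\psi=0$, multiply the bound of Lemma 6 by $-2\alpha$. Up to $\alpha\ln2\pi$ and the error term, it equals

$$\sum_{j:\,m_j\ne0}c_j+\alpha\Big[\ln(\mathcal T+v)+\frac{\Delta+|b-m|^2}{\mathcal T+v}\Big].$$

If $S^*$ is unique, this function has minimum $\mathcal S(S^*)$, attained only at

$$m_j^*=b_j\mathbf 1_{j\in S^*},\qquad v^*=(e_{S^*}-\mathcal T)_+ .$$

By Lemmas 5 and 6, every other state has a neighborhood of vanishing posterior mass. Compactness and (22) show that the posterior concentrates at $(m^*,v^*)$. This proves the statement about posterior samples.

It remains to count ties. If two distinct sets both minimize the action at two values of $\alpha$, they have the same $e_S$, and hence the same optimal $v$. A circuit on which they differ must satisfy $\alpha b_j^2=c_j(\mathcal T+v)$ at both values. This is impossible, since $c_j>0$. So ties occur at finitely many $\alpha$.

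### E.3 The mean predictor

From now on, $\mathbb E_G$ and $q=q_0$ refer to $(m^*,v^*)$. Put $\bar\psi=\mathbb E_G[\psi\ell/q]$. Then

$$\mathbb E_G\ln(q_{t\psi}/q)=t\bar\psi+O(t^2).$$

Apply Lemma 6 to $\pm t\psi$ with $\eta=t^2$, divide by the bound of Lemma 5, and use Markov's inequality. Letting $t\to0$ shows that $P^{-1}\sum_\mu\psi^\mu\to\bar\psi$ under the posterior. The same holds with $P+1$ examples. By exchangeability, a fresh example therefore satisfies

$$\mathbb E\big[\langle\ell\psi\rangle_P/\hat q\big]\to\bar\psi,\qquad \hat q=\langle\ell(y,f(x))\rangle_P.\tag{23}$$

Let $\chi(s,y)$ and $\chi'(f)$ be continuous cutoffs with compact support and values in $[0,1]$. Put $\bar\chi=\langle\chi'(f(x))\rangle_P$. The posterior is concentrated and independent of the fresh example, so

$$\mathbb E[\chi\hat q/q]\to\mathbb E_G\chi,\qquad \mathbb E\bar\chi\to\mathbb E_G\chi' .$$

Eq. (23) with $\psi=\chi\chi'q/\ell$ gives $\limsup\mathbb E[\chi\bar\chi q/\hat q]\le\mathbb E_G\chi$. Expanding the square, we get

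$$\limsup\mathbb E\Big[\chi\Big(\sqrt{\hat q/q}-\sqrt{\bar\chi q/\hat q}\Big)^2\Big]\le2(1-\mathbb E_G\chi').$$

Letting both cutoffs increase to one proves that $\hat q/q\to1$.

Given the data and $x$, the label has a Gaussian density of variance $\Delta>0$. So $\int(q-\hat q)_+\,dy\to0$ on each bounded interval centered at $b\cdot s$. The tails of $q$ are tight and both functions are probability densities. Hence $\int|q-\hat q|\,dy\to0$.

By (22), the second moments of both densities are bounded in probability, so the difference of their means tends to zero. That difference is $\langle\bar w-w_{S^*},\xi\rangle$. Since $\xi$ is independent of $\bar w$, (A2) forces $|\bar w-w_{S^*}|\to0$. Isotropy and the asymptotic orthonormality of the circuits give the test error. This proves Result 1. ∎

# Part III. Examples

## F Verification of the assumptions

**Pointer chasing.** Fix a unit array $u$. Given the pointers, $\langle u,\xi\rangle$ is a centered Gaussian. Its variance is the squared norm of an array built in $L$ steps, as in recursive sketching [21]. Start with $u$ placed at token $t^*$, which we take to be positive. At step $k$, split the array at token $t$ into its slices $X_{t,h}$ along the index $h_k$. Send each slice to token $|\sigma_k^h(t)|$ with the sign of $\sigma_k^h(t)$, and add the slices that meet.

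The signs are independent, so each step preserves the squared norm in mean. Two slices meet with probability $2/T$, so the variance of the new squared norm is at most $4|X|^4/T$. The final squared norm thus has mean 1 and variance at most $(1+4/T)^L-1$. This proves (A2) when $T/L\to\infty$.

To realize the task with softmax attention, encode positions as distinct unit vectors in the plane. Append to each token its own position and its $LH$ pointers, multiplied by a small $\epsilon$. Rescale the contents to compensate for the added dimensions. Keys read the position and queries read the pointer, scaled so that the logit is the inner product of the unit vectors divided by $\epsilon$.

At fixed sizes, the mean predictor and its test error converge as $\epsilon\to0$, by dominated convergence. The learning curve of Result 1 therefore also holds for this softmax network, provided $\epsilon\to0$ fast enough with $N$.

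**A few paths.** Here $A_{j,k}^h$ is the indicator that path $j$ uses head $h$ at layer $k$. The paths are eventually distinct almost surely, which gives the spanning condition.

**A narrow teacher.** Let $G_k^h$ be the teacher's Gaussian $r\times r$ matrices. Spanning at a given length is a Zariski-open condition. At length $2r$, it holds for a diagonal matrix with distinct positive entries together with the all-ones matrix. It therefore holds almost surely.

Consider the backward recursion

$$\Gamma_{k-1}=z_k^{-1}\sum_hG_k^h\,\Gamma_k\,G_k^{h\top},$$

where $z_k$ normalizes the trace. This is a Feller chain on the compact set of positive semidefinite matrices of trace one, so it has a stationary ergodic version. Spanning gives $\Gamma_k\succ0$. The matrices $A_k^h=z_k^{-1/2}\Gamma_{k-1}^{-1/2}G_k^h\Gamma_k^{1/2}$ then satisfy (A3) and represent the normalized teacher.

**The automaton.** Its transition graph is strongly connected and aperiodic, so long products include a multiple of every matrix unit. The objective in (5) is invariant under conjugation of $Q$ by $\operatorname{diag}(1,-1)$. The geodesic midpoint of $Q$ and its conjugate is diagonal, so by convexity we may take $Q=\operatorname{diag}(1,q)$. Then $\Phi(Q)=\operatorname{diag}(1-s+q,\,s)$, which gives the formula of Sec. 4.2. As $H\to\infty$, we get $c/H\to\min_q(1-s+q+s/q)=1-s+2\sqrt s$.
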